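# A SHORT PROOF OF THE LAW OF THE ITERATED LOGARITHM AND INVARIANCE PRINCIPLE FOR M-ESTIMATORS UNDER HUBER-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of He and Wang's law of the iterated logarithm and almost sure Bahadur representation for multivariate M-estimators based on i.i.d. observations. Their integrability, nondegeneracy and localization assumptions are kept, as is their smoothness assumption for the representation. Their conditions on the oscillation of the score are replaced by one weaker second-moment bound. The proof uses a uniform grid, a square-integrable envelope and an elementary exponential inequality.

*2020 Mathematics Subject Classification.* Primary 62F12; Secondary 60F15, 62F35.

*Key words and phrases.* Bahadur representation, law of the iterated logarithm, M-estimator, self-normalization.

## 1. Introduction

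The law of the iterated logarithm (LIL) of Hartman and Wintner [6] gives the exact size of the almost sure fluctuations of a mean of independent and identically distributed (i.i.d.) variables with finite variance. An estimator inherits this law if it is close enough to such a mean with probability one. Bahadur [2] found an approximation of this kind for sample quantiles, and Kiefer [11] determined its exact error. For one-dimensional M-estimators, see Carroll [5] and Boos and Serfling [4].

He and Wang [9] proved the LIL and a Bahadur representation, or almost sure invariance principle, in the multivariate framework of Huber [10], where the score need not be continuous or monotone. Their proof partitions the parameter set into shells of cubes that shrink toward the true value, and treats the central cube separately. It applies either the Marcinkiewicz–Zygmund inequality or Freedman's inequality, depending on which of two hypotheses is in force.

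Other approaches are available. Arcones [1] obtained strong limit theorems for M-estimators from LILs for empirical processes, and Ossiander's bracketing theory [15], which rests on chaining, applies to scores of Huber's type. He and Shao [7] used chaining to treat observations that are not identically distributed. They obtained sharp remainders in several problems, and cruder ones under weaker conditions. Niemiro [14] dealt with convex criteria. More recently, Schreuder, Brunel and Dalalyan [17] gave nonasymptotic LIL bounds, and Nguyen, Westerhout and Guo [13] gave almost sure rates for nonsmooth criteria in VC classes.

Our aim is to prove the theorems of [9] with as little machinery as possible. The only condition we place on the oscillation of the score is that its $L_2$ norm over a cube of radius $d$ be $O(d^s)$ for some $0<s\le1$. This covers both cases of [9] at once. The proof needs no graded partition, chaining, symmetrization, truncation or maximal inequality. Its outside inputs are the Borel–Cantelli lemma, the strong law of large numbers and the Hartman–Wintner theorem. The last of these is itself a special case of the result.

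Several ingredients are borrowed. Combining a grid, an exponential bound and the Borel–Cantelli lemma is Bahadur's method [2]. Bracketing a score by its local oscillation comes from Huber [10]; see also Pollard [16]. Our exponential inequality is a crude version of one in Bercu and Touati [3, Lemma B.1], and feeding a preliminary rate back into an oscillation bound is a standard device. The closest argument we know is that of He and Shao [8]. They apply a self-normalized inequality on a fine grid to obtain expansions in probability, with a separate hypothesis to control the resulting empirical sums of squares. Here a single square-integrable envelope controls those sums almost surely, at all scales, through the ordinary strong law. The contribution is the proof; we do not claim to improve the rates of [7].

Section 2 contains the theorems and their proofs. Section 3 treats the location-scatter application of [9].

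## 2. Main results

Let $x,x_1,x_2,\dots$ be i.i.d., and let $\psi(x,\theta)\in R^m$ be a score function indexed by $\theta\in\Theta\subset R^m$. Write $|\cdot|$ for the sup-norm, and put

$$\lambda(\theta)=E\psi(x,\theta),\qquad u(x,\theta,d)=\sup_{|\tau-\theta|\le d}|\psi(x,\tau)-\psi(x,\theta)|.$$

As in [9], $\psi$ and $u$ are understood to be measurable in $x$. The separability assumed there has no other role. Set $\ell_n=\sqrt{n\log\log n}$. We consider estimators $\theta_n$ for which

$$\sum_{i=1}^n\psi(x_i,\theta_n)=o(\ell_n)\quad\text{a.s.}\tag{2.1}$$

The conditions below refer to a cube $Q=\{\theta:|\theta-\theta_0|\le d_0\}\subset\Theta$ with $d_0>0$.

**(A1)** $E|\psi(x,\theta_0)|^2<\infty$.

**(A2)** $\lambda(\theta_0)=0$, and $\lambda$ is differentiable at $\theta_0$ with invertible derivative $\Lambda$.

**(A3)** For some $a,c>0$ and $0<s\le1$,

- (i) $|\lambda(\theta)|\ge a|\theta-\theta_0|$ on $Q$;
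- (ii) $Eu^2(x,\theta,d)\le cd^{2s}$ whenever $|\theta-\theta_0|+d\le d_0$.

**(A4)** With probability one, $\theta_n\in Q$ for all large $n$.

For a random vector $Y$, let $\sigma(Y)$ be the vector of standard deviations of its coordinates.

**Theorem 2.1.** *If* (A1)–(A4) *and* (2.1) *hold, then almost surely, in each coordinate,*

$$\limsup_{n\to\infty}\frac{\sqrt n(\theta_n-\theta_0)}{\sqrt{2\log\log n}}=\sigma(\Lambda^{-1}\psi(x,\theta_0)),\qquad
\liminf_{n\to\infty}\frac{\sqrt n(\theta_n-\theta_0)}{\sqrt{2\log\log n}}=-\sigma(\Lambda^{-1}\psi(x,\theta_0)).$$

This contains Theorem 2.1 of [9]. Indeed, (A1), (A2), (A3)(i) and (A4) are among the conditions (M1)–(M4) of that paper. Those conditions also require $Eu\le bd$ and one of two alternatives, for the same range of $(\theta,d)$ as in (A3)(ii).

- Alternative (M3)(iii) is $Eu^\alpha\le cd^\beta$ with $\alpha\ge\beta>2$. Since $Eu^2\le(Eu^\alpha)^{2/\alpha}$, it gives (A3)(ii) with $s=\beta/\alpha$.
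- Alternative (M3)(iii)′ is $Eu^2\le cd$ together with boundedness of $u(x,\theta_0,d_0)$. It gives (A3)(ii) with $s=1/2$.

We need neither the bound on $Eu$ nor the boundedness. For Lipschitz scores the theorem takes the following form.

**Corollary 2.1.** *Assume* (A1), (A2), (2.1) *and* $\theta_n\to\theta_0$ *a.s. Suppose that, for almost every* $x$,

$$|\psi(x,\theta)-\psi(x,\tau)|\le L(x)|\theta-\tau|$$

*for all* $\theta,\tau$ *in a fixed neighborhood of* $\theta_0$, *where* $EL^2<\infty$. *Then the conclusion of Theorem* 2.1 *holds.*

To see this, take $d_0$ small. Then (A2) gives (A3)(i), the bound $u\le Ld$ gives (A3)(ii) with $s=1$, and consistency gives (A4).

The main step toward Theorem 2.1 is a bound on the centered increments

$$D_n(\theta)=\sum_{i=1}^n\big[\psi(x_i,\theta)-\psi(x_i,\theta_0)-\lambda(\theta)+\lambda(\theta_0)\big].$$

**Lemma 2.1.** *Assume* (A1) *and* (A3)(ii), *and let* $0<t<s$. *Then*

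$$\sup_{\theta\in Q}\frac{|D_n(\theta)|}{(|\theta-\theta_0|+n^{-1/2})^t}=O(\sqrt n\,\log n)\quad\text{a.s.}$$

The factor $\log n$ is the cost of a plain union bound. It does no harm, because the denominator at $\theta=\theta_n$ will decay like a power of $n$. The same gain yields the invariance principle when (2.1) is sharpened to

$$\sum_{i=1}^n\psi(x_i,\theta_n)=o(n^{-\gamma}\ell_n)\quad\text{a.s.}\tag{2.2}$$

**Theorem 2.2.** *Assume* (A1)–(A4), *and suppose that* $\lambda$ *has a Lipschitz derivative near* $\theta_0$. *If* (2.2) *holds with* $0\le\gamma<s/2$, *then*

$$\theta_n-\theta_0=-\frac1n\sum_{i=1}^n\Lambda^{-1}\psi(x_i,\theta_0)+o\big(n^{-1/2-\gamma}\sqrt{\log\log n}\big)\quad\text{a.s.}\tag{2.3}$$

*In particular, if* $s=1$, *as in Corollary* 2.1, *and* (2.2) *holds for every* $\gamma<1/2$, *as it does for exact roots, then the remainder is* $o(n^{-1+\epsilon})$ *for every* $\epsilon>0$.

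This contains Theorem 2.2 of [9]. Under (M3)(iii)′ the range is $\gamma<1/4$, as it is there. Under (M3)(iii) it is $\gamma<\beta/(2\alpha)$, which includes the range $\gamma<(\beta-2)/(2(\alpha+m+1))$ of [9] and does not depend on $m$.

As an example, take the median of a uniform sample, with $\psi(x,\theta)=\operatorname{sign}(x-\theta)$. Here $Eu^2\le4P\{|x-\theta|\le d\}$, so $s=1/2$. The remainder has exact order $n^{-3/4}(\log\log n)^{3/4}$ by [11]. Thus the range of $\gamma$ cannot be enlarged when $s=1/2$.

We now turn to the proofs, starting with two tools. The first is classical. The second is a variant of [3, Lemma B.1], and we include its proof.

**Hartman–Wintner Theorem** ([6]). *If* $Y,Y_1,Y_2,\dots$ *are i.i.d. real variables with mean zero and finite variance, then almost surely the upper and lower limits of* $\sum_{i=1}^nY_i/(\sqrt2\,\ell_n)$ *are* $\sigma(Y)$ *and* $-\sigma(Y)$.

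**Exponential Inequality.** *If* $Y,Y_1,\dots,Y_n$ *are i.i.d. real variables with* $EY^2<\infty$, *then for every* $z\ge0$,

$$P\Big\{\sum_{i=1}^n(Y_i-EY)>z+\sum_{i=1}^n(Y_i^2+EY^2)\Big\}\le e^{-z}.\tag{2.4}$$

*Proof.* For all real $y$ we have $e^{y-y^2}\le1+y+y^2$. Indeed, for $|y|\ge1$ the number $1$ separates the two sides, and for $|y|\le1$ the power series gives $e^y\le1+y+y^2$. Hence $Ee^{Y-Y^2}\le e^{EY+EY^2}$. By independence, $\exp\sum_i(Y_i-Y_i^2-EY-EY^2)$ has mean at most $1$, and Markov's inequality gives (2.4). ∎

An affine change of parameter affects only the constants in our conditions. We therefore take $\theta_0=0$ and $d_0=1$ in the two proofs below.

*Proof of Lemma* 2.1. Define the envelope $H\ge0$ by

$$H^2(x)=\sum_{k=0}^\infty4^{kt}u^2(x,0,2^{-k}).$$

By (A3)(ii), $EH^2\le c\sum_k4^{-k(s-t)}<\infty$. If $2^{-k-1}<r\le2^{-k}$, then $u(x,0,r)\le u(x,0,2^{-k})\le2^{-kt}H(x)$. Hence

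$$u(x,0,r)\le2r^tH(x),\qquad0<r\le1.\tag{2.5}$$

Let $N=\lceil n^{1/s}\rceil$ and $h=1/N$, and divide $Q$ into $N^m$ equal cubic cells of side $2h$. For a cell with center $\xi$, and for each of the $2m$ signed coordinate unit vectors $v$, put

$$r=|\xi|+h\le1,\qquad g(x)=v\cdot[\psi(x,\xi)-\psi(x,0)]+u(x,\xi,h).$$

The cell lies in $\{|\theta|\le r\}$, so $u(x,\xi,h)\le2u(x,0,r)$. By (2.5),

$$|g(x)|\le3u(x,0,r)\le6r^tH(x).\tag{2.6}$$

For every $\theta$ in the cell,

$$g(x)-2u(x,\xi,h)\le v\cdot[\psi(x,\theta)-\psi(x,0)]\le g(x).$$

Use the upper bound at each $x_i$ and the lower bound in expectation. Since $Eu(x,\xi,h)\le\sqrt c\,h^s\le\sqrt c/n$, this gives

$$v\cdot D_n(\theta)\le\sum_{i=1}^n[g(x_i)-Eg]+2\sqrt c.\tag{2.7}$$

Apply (2.4) with $Y_i=g(x_i)/(r^t\sqrt n)$ and $z=\log(n^2N^m)$. There are $2mN^m$ pairs $(\xi,v)$, so the exceptional events have total probability at most $2m/n^2$. By the Borel–Cantelli lemma and (2.6), almost surely, for all large $n$ and all pairs $(\xi,v)$,

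$$\sum_{i=1}^n[g(x_i)-Eg]\le r^t\sqrt n\,\Big\{\log(n^2N^m)+\frac{36}n\sum_{i=1}^nH^2(x_i)+36EH^2\Big\}.\tag{2.8}$$

The expression in braces does not depend on $(\xi,v)$, and by the strong law it is $O(\log n)$ a.s. For $\theta$ in the cell we have

$$r\le|\theta|+2h\le2(|\theta|+n^{-1/2})\qquad\text{and}\qquad1\le\sqrt n\,(|\theta|+n^{-1/2})^t.$$

Substituting (2.8) into (2.7) and maximizing over $v$ proves the lemma. ∎

*Proof of Theorems* 2.1 *and* 2.2. For Theorem 2.1 set $\gamma=0$, so that (2.2) holds in both cases. Choose $t$ with $2\gamma<t<s$. All estimates below hold almost surely.

Let $S_n=\sum_{i=1}^n\psi(x_i,0)$. The Hartman–Wintner theorem gives $S_n=O(\ell_n)$. By (2.2) and the definition of $D_n$,

$$n\lambda(\theta_n)=-S_n-D_n(\theta_n)+o(n^{-\gamma}\ell_n).\tag{2.9}$$

We use Lemma 2.1 twice. Since $|\theta_n|\le1$ eventually, it first gives $D_n(\theta_n)=O(\sqrt n\log n)$. Then (2.9) and (A3)(i) show that $\theta_n=O(n^{-1/2}\log n)$. With this bound the lemma gives

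$$D_n(\theta_n)=O\big(n^{(1-t)/2}(\log n)^{1+t}\big)=o(n^{-\gamma}\ell_n).$$

Using (2.9) and (A3)(i) again, we obtain

$$n\lambda(\theta_n)=-S_n+o(n^{-\gamma}\ell_n),\qquad\theta_n=O(\ell_n/n).\tag{2.10}$$

By (A2), $n\lambda(\theta_n)=n\Lambda\theta_n+o(\ell_n)$. Hence $n\theta_n=-\Lambda^{-1}S_n+o(\ell_n)$, and the Hartman–Wintner theorem, applied to each coordinate of $-\Lambda^{-1}S_n$, proves Theorem 2.1.

If the derivative of $\lambda$ is Lipschitz near $0$, then

$$n\lambda(\theta_n)-n\Lambda\theta_n=O(n|\theta_n|^2)=O(\log\log n)=o(n^{-\gamma}\ell_n),$$

because $\gamma<1/2$. Now (2.10) gives (2.3). Taking $\gamma$ close to $1/2$ when $s=1$ gives the last assertion of Theorem 2.2. ∎

*Remark.* The wording of [9] does not exclude $\gamma<0$. In that case (2.9), (A3)(i) and the first use of the lemma already show that $\theta_n$ and $S_n/n$ are both $o(n^{-1-\gamma}\ell_n)$, so (2.3) holds trivially.

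## 3. Applications to M- and S-estimators of location and scatter

Let $x\in R^p$, with Euclidean norm $\|x\|$. Let $\theta=(\mu,\Sigma)$, where $\mu\in R^p$ and $\Sigma$ is symmetric and positive definite. Put $y=x-\mu$ and $\delta=(y^T\Sigma^{-1}y)^{1/2}$. For weight functions $w_1,w_2,w_3$, consider the score

$$\psi(x,\theta)=\big(w_1(\delta)y,\ \ w_2(\delta)yy^T-w_3(\delta)\Sigma\big).\tag{3.1}$$

The first alternative in (W3) below is the case treated in [9, Theorem 3.1]. The second is available because Corollary 2.1 allows the Lipschitz constant to depend on $x$.

**Theorem 3.1.** *Let* $w_1,w_2,w_3$ *be continuous on* $[0,\infty)$ *and differentiable outside a finite set, and suppose that*

**(W1)** $|w_1(\delta)|+\delta|w_2(\delta)|+|w_3(\delta)|$ *is bounded;*

**(W2)** $W(\delta)=\delta|w_1'(\delta)|+\delta^2|w_2'(\delta)|+|w_3'(\delta)|$ *is bounded;*

**(W3)** *either* $\delta W(\delta)$ *is bounded or* $E\|x\|^2<\infty$.

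*If the score* (3.1) *satisfies* (A1) *and* (A2), *then every sequence of roots of* $\sum_i\psi(x_i,\theta)=0$ *that converges a.s. to* $\theta_0$ *obeys the LIL of Theorem* 2.1. *If* $\lambda$ *also has a Lipschitz derivative near* $\theta_0$, *then* (2.3) *holds with remainder* $o(n^{-1+\epsilon})$ *for every* $\epsilon>0$.

*Proof.* Choose a cube $Q$ about $\theta_0$ on which the eigenvalues of $\Sigma$ are bounded away from zero. Below, $C$ denotes constants independent of $x$ and of $\theta\in Q$. We have $\|y\|\le C\delta$ and $\delta\le C(1+\|x\|)$.

Fix $x$, let $\theta$ move at unit speed along a segment in $Q$, and denote derivatives along the segment by dots. Where $\delta>0$,

$$2\delta\dot\delta=-2\dot\mu^T\Sigma^{-1}y-y^T\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}y,$$

so $|\dot\delta|\le C(1+\delta)$. Since $\delta^2$ is a rational function along the segment, it is either constant or takes each value only finitely often. Thus $\psi$ is continuous along the segment and, outside a finite set, the product rule gives

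$$|\dot\psi|\le C\big(|w_1(\delta)|+\delta|w_2(\delta)|+|w_3(\delta)|\big)+C(1+\delta)W(\delta).$$

The last term is absent if $\delta$ is constant. Hence $\psi(x,\cdot)$ is Lipschitz on $Q$, with $L(x)=C$ under the first alternative in (W3) and $L(x)=C(1+\|x\|)$ under the second. In both cases $EL^2<\infty$, so Corollary 2.1 and Theorem 2.2 apply. ∎

Finally, let $\rho$ be even and twice continuously differentiable with $\rho(0)=0$, strictly increasing on $[0,c_0]$ and constant on $[c_0,\infty)$. Let $0<b_0<\rho(c_0)$. An S-estimator minimizes $\det\Sigma$ subject to $n^{-1}\sum_i\rho(\delta_i)=b_0$, where $\delta_i$ is the value of $\delta$ at $x_i$. Lopuhaä [12] showed that it is a root for the score (3.1) with

$$w_1(\delta)=\rho'(\delta)/\delta,\qquad w_2(\delta)=p\,w_1(\delta),\qquad w_3(\delta)=\delta\rho'(\delta)-\rho(\delta)+b_0.$$

With $w_1(0)=\rho''(0)$, these weights are continuous on $[0,\infty)$ and constant beyond $c_0$. Moreover, $\delta w_1'=\rho''-w_1$ and $w_3'=\delta\rho''$ are bounded. So (W1), (W2) and the first alternative in (W3) hold. The score at $\theta_0$ is bounded, which gives (A1). Theorem 3.1 therefore applies to these S-estimators whenever they are strongly consistent and (A2) holds.
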